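# Sharp Reference Thresholds for Ordinal Rearrangement Signatures

Claude

*Autonomous unpublished manuscript*

## Abstract

A reference signature replaces a complete ranking of $n$ items by its Spearman correlations with $L$ fixed reference rankings. We determine, to first order as $n\to\infty$, how many references are needed in the worst case to retain the information used for clustering. For unrounded signatures the threshold is $2n/5$. For fixed $\varepsilon>0$, a bank of $(2/5+\varepsilon)n$ random references determines every ranking with high probability, and an explicit bank of this size can be decoded in polynomial time. Under every bank of $(2/5-\varepsilon)n$ references, uniformly random even and odd rankings have signature laws within total variation distance $n^{-\varepsilon n/2}$. Every such bank also confuses two rankings whose correlation is bounded away from one. If no item moves more than $n^\alpha$ places from a common consensus, the threshold becomes $2\alpha n/(2\alpha+3)$. We also study the largest number $K^*$ of groups with distinct mean rank vectors whose mean signatures can always be kept distinct. When $L/n$ is bounded away from one,
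$$\log K^*\sim\frac{nL}{2(n-L)}\log(n\sqrt L),$$
and random references attain this rate.

**Keywords:** ordinal ranks; reference signatures; Spearman correlation; exact partition recovery; coin weighing; permutation anticoncentration.

## 1 Introduction

We study the information lost when rankings are summarized by their correlations with reference rankings. Chen, Cai, Ma and Yang (2026) use this summary to recover a latent partition from multiview ordinal data. Their Theorem 1 preserves group means provided that the references already distinguish every pair of groups. It leaves open how many references this takes. Their Proposition 1 gives two laws with equal mean signatures, but makes no claim about the full signature laws. We give matching upper and lower bounds for both means and full laws.

Coin weighing is the closest classical problem. Erdős and Rényi (1963) bounded the number of weighings by counting typical outcomes. Lindström (1971), Bshouty (2009), and Jiang and Polyanskii (2019) constructed detecting matrices by Möbius or Fourier inversion. Fernandez, Woodruff and Yasuda (2019) showed that a point of $\{-k,\ldots,k\}^n$ can be found from $O(\min\{n,n\log k/\log n\})$ distance queries, which is optimal up to constants. Rankings have entries as large as $n$, so the leading constant is the issue here. Each query must also be a permutation. Larcher, Martinsson and Steger (2021) consider permutation queries whose answers count matching positions.

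The first result locates the threshold at $2n/5$. Linear algebra reconstructs a ranking from $n-1$ references, and we show that three fifths of them are unnecessary. That injectivity requires about $2n/5$ references follows from the Erdős–Rényi counting idea. Failure of injectivity alone, however, need not harm clustering. We prove the stronger statement that, below the same threshold, every bank conceals the parity of a ranking. One explicit pair of disjointly supported groups therefore defeats all banks and all estimators based on their signatures.

The second result concerns means. Bounds of Söze (2017) and Pawlowski (2024) show that a random reference misses a given mean difference with probability $O(1/n)$. A union bound then separates $n^{(1/2-o(1))L}$ groups. We show that this exponent is optimal when $L=n^{o(1)}$, even for references tailored to the groups. For larger banks it can be improved, and we determine it throughout $L\le(1-\delta)n$.

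The random-bank results use a common description of the directions that a bank misses. Hunter, Pohoata and Zhu (2026) bound the atoms of permutation sums in terms of coefficient multiplicities. Do et al. (2025) prove an inverse theorem that places most products $(v_i-v_j)(k-l)$ in a small progression, and they prove nonsingularity for square matrices with random permutation rows. We need a count of the vectors $v$ themselves that saves a further factor $n^{1-o(1)}$ per entry. We obtain it from the Fourier method of Halász (1977) and a theorem of Balog and Shakan (2014) on sums of dilates. Sorting kernel vectors by their largest atom follows Kahn, Komlós and Szemerédi (1995) and Tao and Vu (2009).

Section 2 sets up the model. Section 3 states the results and their scope, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Reference banks and lossless signatures

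Identify $\mathfrak S_n$ with the vectors obtained by permuting $\iota=(1,\ldots,n)$. Spearman's correlation is
$$
\rho_{\rm S}(a,x)=1-\frac{6\|a-x\|_2^2}{n(n^2-1)}.
$$
A *bank* is an $L\times n$ matrix $A$ with rows $a^1,\ldots,a^L\in\mathfrak S_n$. The signature of Chen et al. (2026) is
$$
R_A(x)=\left(\frac{1+\rho_{\rm S}(a^\ell,x)}2\right)_{\ell\le L}.
$$
All rank vectors have the same norm, so $R_A(x)$ is an invertible affine function of the integer vector $Ax$.

A bank is *lossless* if $R_A$ is injective on $\mathfrak S_n$. Any procedure based on rankings can then be run on signatures with the same outcome, whatever the ranking laws. A *uniform bank* has independent rows, each uniform on $\mathfrak S_n$.

### 2.2 Two parity groups

For an integer $2\le b\le n$, put $q=\lfloor n/b\rfloor$ and split $\{1,\ldots,qb\}$ into $q$ consecutive blocks of length $b$. Let $G_b$ consist of the permutations that preserve each block and fix the remaining items. Thus $G_n=\mathfrak S_n$, and a member of $G_b$ moves each item by fewer than $b$ places.

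Let $P_{b,+}$ and $P_{b,-}$ be uniform on the even and odd members of $G_b$. Write $\tau_b(A)$ for the total variation distance between the laws of $R_A(X)$ under these two distributions.

### 2.3 Mean signatures and group capacity

Let $\mathcal H=\{v\in\mathbb R^n:\sum_iv_i=0\}$. Two laws with mean rank vectors $\mu,\mu'$ have the same mean signature exactly when $\mu-\mu'\in\mathcal H\cap\ker A$.

The *group capacity* $K^*(n,L)$ is the supremum of the integers $K$ with the following property. For any $K$ laws with distinct mean rank vectors, some bank of $L$ references gives distinct mean signatures. The bank may depend on the laws. This is the number of groups for which the mean separation condition of Chen et al. (2026, Assumption 2) can always be arranged in one view.

## 3 Theory

### 3.1 Assumptions

Rankings are complete, and signatures are computed without rounding. Each view has one bank, shared by all subjects and chosen independently of the recovery data. The lower bounds allow it to be chosen with full knowledge of the group laws, except that the two rankings in Theorem 2 depend on the bank.

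Limits are taken as $n\to\infty$, with $\alpha,\delta,\varepsilon$ fixed. The meaning of "large $n$" may depend on such fixed parameters. Logarithms are natural unless a base is shown.

### 3.2 The reference threshold

**Theorem 1 (Sharp reference threshold).** Let $0<\alpha\le1$, $b=\lceil n^\alpha\rceil$, $\lambda_\alpha=2\alpha/(2\alpha+3)$, and $0<\varepsilon<\lambda_\alpha$.

(a) For large $n$, every bank with $L\le(\lambda_\alpha-\varepsilon)n$ satisfies
$$\tau_b(A)\le n^{-\varepsilon n/2}.$$

(b) If $L\ge(\lambda_\alpha+\varepsilon)n$, then with probability tending to one a uniform bank satisfies $R_A(x)\ne R_A(y)$ for all distinct $x,y\in\mathfrak S_n$ with $\|x-y\|_\infty\le2b$. On this event, $\tau_b(A)=1$.

For $\alpha=1$, the threshold is $2n/5$ and part (b) says that the bank is lossless. For $\alpha<1$, part (b) gives injectivity on the rankings within $b$ places of any one consensus. The bank does not depend on that consensus.

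**Corollary 1 (Failure of exact recovery).** Consider $m$ independent subjects from two equally likely groups. Each has $T$ conditionally independent views, with law $P_{n,+}$ in the first group and $P_{n,-}$ in the second. Suppose each view uses at most $(2/5-\varepsilon)n$ references. For large $n$, every estimator based on the signatures recovers the partition with probability at most
$$2^{1-m}+mTn^{-\varepsilon n/2}.$$

A single full ranking reveals a subject's group in this model. After compression, even exponentially many subjects and views do not permit recovery.

The two parity groups are interleaved in Spearman distance. The next result shows that the same threshold governs rankings that are far apart.

**Theorem 2 (Distant rankings with equal signatures).** For $0<\varepsilon<2/5$ there is $c_\varepsilon>0$ such that, for large $n$, every bank with $L\le(2/5-\varepsilon)n$ admits $x,y\in\mathfrak S_n$ with
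$$R_A(x)=R_A(y),\qquad \rho_{\rm S}(x,y)\le1-c_\varepsilon.$$

Hence reconstructing every ranking to correlation $1-o(1)$ takes as many references, to first order, as exact reconstruction.

**Theorem 3 (An explicit decodable bank).** For fixed $\varepsilon>0$ and large $n$, a lossless bank with at most $(2/5+\varepsilon)n$ references can be constructed in deterministic polynomial time. Every ranking can be recovered from its signature in deterministic polynomial time.

### 3.3 Mean separation for many groups

Put
$$
\Psi(n,L)=\frac{nL}{2(n-L)}\log(n\sqrt L).
$$

**Theorem 4 (Group capacity).** Fix $\delta\in(0,1)$. Uniformly over $1\le L\le(1-\delta)n$,
$$\log K^*(n,L)=(1+o(1))\Psi(n,L).$$
Moreover, fix $\varepsilon\in(0,1)$ and take any $K$ laws with distinct mean rank vectors, where $\log K\le(1-\varepsilon)\Psi(n,L)$. A uniform bank gives them distinct mean signatures with probability $1-o(1)$, uniformly in $L$ and the laws.

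For fixed $L$, the capacity is $n^{L/2+o(1)}$. Thus, if $\gamma>0$ and $2\gamma$ is not an integer, $\lfloor n^\gamma\rfloor$ groups require exactly $\lceil2\gamma\rceil$ references in the worst case for large $n$. The theorem concerns distinctness of means and gives no lower bound on their gap.

Preserving every mean difference requires $\mathcal H\cap\ker A=\{0\}$, and hence $L\ge n-1$. The bank of Theorem 3 therefore merges some distinct means, for small $\varepsilon$, although it retains all information in the data.

### 3.4 Directions missed by a random bank

For $v\in\mathbb R^n$ and $a$ uniform on $\mathfrak S_n$, define
$$p(v)=\max_{t\in\mathbb R}\mathbb P(\langle a,v\rangle=t).$$
Let $s(v)$ be $n$ minus the largest multiplicity of an entry of $v$.

**Lemma 1 (Concentrated directions).** Fix $M>0$ and $\xi\in(0,1/2)$. The following hold for large $n$.

(a) There is an absolute constant $C$ such that every nonconstant $v$ satisfies
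$$p(v)\le\min\left\{\frac1{n-s(v)+1},\ \frac{C\log n}{n\sqrt{s(v)}}\right\}.$$

(b) For every $\kappa\ge n^{-M}$, the set $\{v:p(v)\ge\kappa\}$ is covered by at most
$$n^{4\xi n}\max\{1,n^{-3/2}/\kappa\}^n$$
linear subspaces, each of dimension at most $2n/\log^2n$.

Up to a factor $n^{o(1)}$, part (a) is contained in Theorem 1.2 of Hunter et al. (2026). We include its short proof because it shares its setup with part (b).

**Proposition 1 (Kernel of a uniform bank).** Fix $\delta,\varepsilon\in(0,1)$. With probability $1-o(1)$, uniformly over $1\le L\le(1-\delta)n$, every nonzero $v\in\mathcal H\cap\ker A$ satisfies
$$p(v)\le\kappa_*:=n^{\varepsilon}(n\sqrt L)^{-n/(n-L)}.$$

This explains the constant $2/5$. A difference of two rankings has $p(v)$ of order at least $n^{-5/2}$. For $L=\lambda n$, the proposition excludes all such differences once $3/\{2(1-\lambda)\}>5/2$.

## 4 Conclusion

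About $2n/5$ references are necessary and sufficient for Spearman signatures to preserve every clustering problem on rankings of $n$ items. Below this size, no choice of weights or calibration gives a recovery guarantee for all distinguishable ranking laws. For a prescribed number of groups, Theorem 4 gives the worst-case cost of mean separation.

The results are first-order statements, and the error terms decay too slowly to prescribe bank sizes for short rankings. We have not treated ties, rounded signatures, or references adapted to each subject. It also remains open to find the capacity when the mean signatures must be separated by a prescribed noise radius.

## Appendix: Proofs

Write $\mathrm e(t)=e^{2\pi\mathrm it}$. For a scalar $t$, let $\|t\|$ be its distance to the nearest integer.

### A.1 Counting signature values

Let $\mathcal B_t=\{v\in\mathbb Z^n:\|v\|_2\le t\sqrt n\}$.

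**Lemma 2.** Let $t\ge1$. A Euclidean ball of radius $t\sqrt d$ in $\mathbb R^d$ contains at most $(7t)^d$ integer points. Every bank with $L\le n$ satisfies
$$|A\mathcal B_t|\le17^n(tn^{3/2})^L.$$

*Proof.* The unit cubes centered at the integer points lie in a ball of radius $(t+1/2)\sqrt d$. Its volume is at most $(2\pi e)^{d/2}(3t/2)^d\le(7t)^d$.

Let $h^\ell$ be the component of $a^\ell$ orthogonal to the preceding rows, and put $z_\ell=\lfloor\langle h^\ell,v\rangle\rfloor$. The vector $z$ determines $Av$ recursively. Indeed, the preceding coordinates of $Av$ determine $\langle a^\ell-h^\ell,v\rangle$, so $z_\ell$ places the integer $\langle a^\ell,v\rangle$ in a known half-open unit interval.

The $h^\ell$ are orthogonal and have norm at most $n^{3/2}$. For $v\in\mathcal B_t$, this gives $\|z\|_2\le tn^2+\sqrt L\le2tn^2$. Therefore
$$|A\mathcal B_t|\le(14tn^2/\sqrt L)^L=14^L(n/L)^{L/2}(tn^{3/2})^L.$$
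Finally, $(n/L)^{L/2}\le e^{n/(2e)}$ and $14e^{1/(2e)}<17$. ∎

### A.2 The lower bounds

*Proof of Theorem 1(a).* Let $X$ be uniform on $G_b$, put $N=qb$, and define
$$g(y)=\mathbb E[\operatorname{sgn}(X)\mathbf 1\{AX=y\}],\qquad y\in\mathbb Z^L.$$
Then $P_{b,\pm}(AX=y)=\mathbb P(AX=y)\pm g(y)$, so $\tau_b(A)=\sum_y|g(y)|$.

For $\phi\in[0,1]^L$, put $\psi=A^\top\phi$. The determinant expansion gives
$$
\sum_yg(y)\mathrm e(\langle\phi,y\rangle)
=\prod_{\text{blocks }I}\frac{\det[\mathrm e(\psi_il)]_{i,l\in I}}{b!}\ \prod_{i>N}\mathrm e(\psi_ii).
$$
By Hadamard's inequality, each determinant has modulus at most $b^{b/2}$. Since $b!\ge(b/e)^b$, the whole expression has modulus at most $(e/\sqrt b)^N$. Parseval's identity yields $\sum_yg(y)^2\le e^{2n}b^{-N}$.

The support of $g$ lies in $A\iota+A\mathcal B_b$. Cauchy–Schwarz and Lemma 2 give
$$\tau_b(A)^2\le126^n(bn^{3/2})^Lb^{-N}.$$
We have $N=n$ if $\alpha=1$, and $N=n-o(n)$ otherwise. Since $(\alpha+3/2)\lambda_\alpha=\alpha$, the right side is at most $n^{-(\alpha+3/2)\varepsilon n+o(n)}$. This is at most $n^{-\varepsilon n}$ for large $n$. ∎

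*Proof of Corollary 1.* Replace each of the $mT$ rankings by an independent draw from $P_{n,+}$. By Theorem 1(a), the joint law of labels and signatures changes by at most $mTn^{-\varepsilon n/2}$ in total variation. After replacement, the signatures are independent of the labels. Any proposed partition arises from at most two of the $2^m$ label vectors. ∎

*Proof of Theorem 2.* We find a scale at which the kernel grows quickly, obtain a collision at that scale, and dilate it.

Put $Z(t)=|\mathcal B_t\cap\ker A|$. Choose one preimage in $\mathcal B_t$ of each element of $A\mathcal B_t$. Adding kernel vectors in $\mathcal B_t$ to these preimages produces distinct points of $\mathcal B_{2t}$. Thus
$$|A\mathcal B_t|\,Z(t)\le(14t)^n.$$

For large $n$ and any integer $2\le b\le n/\log^2n$, we have $|G_b|\ge e^{-n}b^{n-b}\ge(b/3)^n$. Let $F_b$ be a largest subset of $G_b$ on which $Ax$ is constant. Then $|F_b|\ge(b/3)^n/|A\mathcal B_b|$, and differences of members of $F_b$ lie in $\mathcal B_b\cap\ker A$. Consequently,
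$$
Z(b)\ge|F_b|\ge51^{-n}b^{n-L}n^{-3L/2},
\qquad |F_b|\ge42^{-n}Z(b). \tag{A.1}
$$

Fix an integer $h$ with $h^{2\varepsilon}>42$. Let $J$ be maximal with $h^J\le n/\log^2n$. Since $n-5L/2\ge5\varepsilon n/2$ and $Z(1)\le7^n$, the first inequality in (A.1) gives
$$Z(h^J)\ge n^{(5\varepsilon/2-o(1))n}\ge h^{2\varepsilon nJ}Z(1).$$
Some $b\in\{h,h^2,\ldots,h^J\}$ therefore satisfies $Z(b)>42^nZ(b/h)$. By (A.1), $|F_b|>Z(b/h)$. Hence there are $x,y\in F_b$ with $\|x-y\|_2>b\sqrt n/h$.

In both rankings, replace rank $(k-1)b+l$ by $k+(l-1)q$, for $1\le k\le q$ and $1\le l\le b$. Leave the other ranks unchanged. This relabeling is a bijection, and the resulting rankings satisfy $x'-y'=q(x-y)$. Thus $Ax'=Ay'$. Since $qb\ge n/2$, their distance exceeds $n^{3/2}/(2h)$, and $\rho_{\rm S}(x',y')\le1-3/(2h^2)$. ∎

### A.3 The explicit bank

*Proof of Theorem 3.* Fix an integer $k\ge1$. We construct a bank of size at most $\{2k/(5k-1)+o(1)\}n$. Taking $k$ large proves the theorem. The unknowns below are ranks minus one, so they lie in $\{0,\ldots,n-1\}$.

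**Step 1: a small system with large coefficients.** Let $Q_1,\ldots,Q_{2k}$ be the first $2k$ primes exceeding $n^{3/2-1/(2k)}$. By Bertrand's postulate they are $O_k(n^{3/2-1/(2k)})$. Their product exceeds $n^{3k-1}$. Consider the forms
$$
Q_jy_j+\sum_{i=0}^{3k-2}(n^i\bmod Q_j)\,z_i,\qquad j=1,\ldots,2k,
$$
in $5k-1$ unknowns. They determine $\sum_in^iz_i$ modulo every $Q_j$. The Chinese remainder theorem recovers this integer, hence its digits $z_i$, and then the $y_j$. Let $C$ be the $2k\times(5k-1)$ coefficient matrix.

**Step 2: reducing the coefficients.** We use the Möbius inversion device of Lindström (1971). Put $d=\lfloor\log_2(n/\log n)\rfloor$. For a nonempty $S\subseteq\{1,\ldots,d\}$ and an integer $c\ge0$, divide $c$ into integer shares, as evenly as possible, among the $2^{|S|-1}$ even subsets of $S$. Odd subsets receive zero. For $J\subseteq\{1,\ldots,d\}$, let $f_{S,c}(J)$ be the share of $J\cap S$.

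Write $D_Sf=\sum_{J\subseteq S}(-1)^{|J|}f(J)$. Then
$$
D_Sf_{S,c}=c,\qquad D_{S'}f_{S,c}=0\quad\text{if }S'\not\subseteq S. \tag{A.2}
$$
The second identity follows by toggling an element of $S'\setminus S$.

All but $o(2^d)$ sets have size at least $\{1/2-1/(4k)\}d$. Divide these sets into families of $2k$ sets of equal size, discarding at most $2k(d+1)$ sets. Give each family its own $5k-1$ unknowns. The total number of unknowns is
$$w=\left(\frac{5k-1}{2k}-o(1)\right)2^d=o(n).$$

Define a $2^d\times w$ matrix $B$ as follows. The column of the $i$th unknown in the family $(S_1,\ldots,S_{2k})$ is $\sum_jf_{S_j,C_{ji}}$. Let $u$ be the vector of all unknowns. By (A.2), $D_{S_j}(Bu)$ equals the $j$th form of Step 1 for this family, plus contributions from families of strictly larger sets. We can therefore recover $u$ from $Bu$ by processing the families in decreasing order of set size.

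The entries of $B$ are nonnegative integers, bounded for large $n$ by
$$n^{3/2-1/(2k)}\,n^{-1/2+1/(4k)+o(1)}\le n/2.$$
Let $V_i$ consist of zero and the values in column $i$. Each $f_{S,c}$ takes at most two nonzero values, so $|V_i|\le9^k$.

**Step 3: realizing the rows by rankings.** Reserve $9^kw=o(n)$ items as helpers. Two references determine the rank of a helper $i$. To see this, take $a$ with $a_i=n$, and set $a'_i=1$ and $a'_j=a_j+1$ for $j\ne i$. Then
$$\langle a'-a,x\rangle=n(n+1)/2-nx_i.$$

Split the other items into at most $n/w+1$ batches of size at most $w$. Identify the items of a batch with columns of $B$, setting any missing unknowns to zero. Choose integers $1\le t_i\le n/2$ so that the sets $t_i+V_i\subseteq\{1,\ldots,n\}$ are disjoint. A greedy choice succeeds because at most $81^kw=o(n)$ values are forbidden at each step. Assign $|V_i|-1$ helpers to item $i$, using distinct helpers within the batch.

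For each row $J$ of $B$, and for one additional zero row, form a reference by the following rule:

- Item $i$ receives rank $t_i+B_{Ji}$.
- Its helpers receive the other ranks in $t_i+V_i$.
- All remaining items receive the unused ranks, in an order that does not depend on $J$.

Subtract the inner product for the zero row and remove the known helper contributions. What remains is $\sum_iB_{Ji}x_i$, summed over the batch. This determines $Bu$, and Step 2 decodes the batch.

The number of references is at most
$$(n/w+1)(2^d+1)+o(n)=\left(\frac{2k}{5k-1}+o(1)\right)n.$$
The primes can be found by sieving. All other steps use polynomially many operations on integers of $O_k(\log n)$ bits. ∎

### A.4 Concentrated directions

Put $\omega(t)=\min\{1,n\|t\|\}$. The next estimate is a variant of known characteristic-function bounds for permutation sums; compare Roos (2022).

**Lemma 3.** For $n\ge2$, $a$ uniform on $\mathfrak S_n$, and $\psi\in(\mathbb R/\mathbb Z)^n$,
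$$
|\mathbb E\,\mathrm e(\langle a,\psi\rangle)|
\le\exp\left\{-\frac1{2048n}\sum_{i,j}\omega(\psi_i-\psi_j)^2\right\}.
$$

*Proof.* By averaging, there are $\lceil n/16\rceil$ disjoint pairs of items over which the sum of $\omega(\psi_i-\psi_j)^2$ is at least $1/(16n)$ times the full sum. Condition on the unordered ranks within each pair and on all unpaired ranks. The orientations are independent and fair, so
$$
|\mathbb E\,\mathrm e(\langle a,\psi\rangle)|
\le\mathbb E\prod_{\text{pairs }\{i,j\}}|\cos\{\pi(a_i-a_j)(\psi_i-\psi_j)\}|. \tag{A.3}
$$

For $\|t\|>0$, put $h=\min\{\lfloor n/2\rfloor,\lfloor1/(2\|t\|)\rfloor\}$. Then $\|ht\|\ge\omega(t)/4$. The set $\{1,\ldots,n\}$ contains $h\lfloor n/(2h)\rfloor\ge n/4$ disjoint pairs $\{l,l+h\}$. By the triangle inequality, for each $k$ at least $n/4$ ranks $l\ne k$ satisfy $\|(k-l)t\|\ge\omega(t)/8$.

Expose the item pairs one at a time. Earlier pairs use fewer than $n/8$ ranks. Given the first rank $k$ of the current pair, with $t=\psi_i-\psi_j$, the second is therefore such an $l$ with probability at least $1/8$. Since $|\cos\pi z|\le1-4\|z\|^2$, the current factor in (A.3) has conditional expectation at most $1-\omega(t)^2/128$. This also holds when $\|t\|=0$. Multiplying these bounds proves the lemma. ∎

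We use Theorem 1.1 of Balog and Shakan (2014) in the following form. For each integer $g\ge2$ there is $C_g>0$ such that every finite $W\subset\mathbb Z$ satisfies
$$
|\{x+gy:x,y\in W\}|\ge(g+1)|W|-C_g. \tag{A.4}
$$
The same bound holds in $\mathbb Z^d$, by applying a homomorphism to $\mathbb Z$ that is injective on $W$.

*Proof of Lemma 1.* We may assume $M\ge2$. Put $\Lambda=\log^2n$, and first suppose that $p=p(v)\ge n^{-M}$.

**Common setup.** Let $\Gamma\cong\mathbb Z^d$ be the additive group generated by the entries of $v$. The homomorphisms $\theta:\Gamma\to\mathbb R/\mathbb Z$ form a torus, with Haar probability measure $\nu$. Fourier inversion gives
$$p\le\int\left|\mathbb E\,\mathrm e\left(\sum_ia_i\theta(v_i)\right)\right|d\nu(\theta).$$
Define
$$S=\left\{\theta:\sum_{i,j}\omega(\theta(v_i-v_j))^2\le n\Lambda\right\}.$$
Outside $S$, Lemma 3 bounds the integrand by $e^{-\Lambda/2048}\le p/2$. Hence $\nu(S)\ge p/2$.

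From now on, draw $\theta$ from $\nu$ conditioned on $S$. Put
$$
\Omega(u)=\mathbb E\,\omega(\theta(u))^2,\qquad
\Sigma=\{u\in\Gamma:\mathbb P(\|\theta(u)\|>1/6)\le1/6\}.
$$
For $u\in\Sigma$, the real part of $\mathbb E\,\mathrm e(\theta(u))$ is at least $\frac56\cdot\frac12-\frac16=\frac14$. Parseval's identity gives $\sum_u|\mathbb E\,\mathrm e(\theta(u))|^2=1/\nu(S)$. Thus
$$|\Sigma|\le32/p. \tag{A.5}$$
By the definition of $S$, there is an index $j$ with
$$\sum_i\Omega(v_i-v_j)\le\Lambda. \tag{A.6}$$

**Part (a).** Write $s=s(v)$. Subtracting the most frequent entry from $v$ preserves $p(v)$ and leaves $s$ nonzero entries. Condition on the ranks of $s-1$ of these items. The last rank is uniform on $n-s+1$ values, which proves the first bound for every nonconstant $v$.

The second bound follows if $s\le6\Lambda$, and it is immediate if $p<n^{-2}$. Otherwise, (A.6) gives some $u\ne0$ with $\Omega(u)\le\Lambda/s$. By Markov's inequality, $\|\theta(u)\|\le n^{-1}\sqrt{6\Lambda/s}$ with probability at least $5/6$. Hence $ku\in\Sigma$ for all integers $0\le k\le(n/6)\sqrt{s/(6\Lambda)}$. Now apply (A.5).

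**Part (b): few values.** Suppose $p\ge\kappa$, and let
$$U=\{u\in\Gamma:\Omega(u)\le\Lambda^2/n\}.$$
This set is symmetric and contains zero. By (A.6), it contains $v_i-v_j$ for all but at most $n/\Lambda$ indices $i$, which we call exceptional. For $u\in U$, Markov's inequality gives
$$\mathbb P(\|\theta(u)\|>n^{\xi-3/2})\le\Lambda^2n^{-2\xi}.$$
By a union bound, $\Sigma$ therefore contains every integer combination $\sum_{l=1}^hc_lu_l$ of elements of $U$ such that
$$
h\le\frac{n^{2\xi}}{6\Lambda^2},\qquad \sum_l|c_l|\le\frac{n^{3/2-\xi}}6. \tag{A.7}
$$

Let $r=\lceil\Lambda\rceil$, and let $W_0$ be the set of sums of $r$ elements of $U$, with repetition allowed. Fix an integer $g$ with $g^\xi\ge2$, and define
$$W_{l+1}=\{x+gy:x,y\in W_l\}.$$
Let $t$ be maximal with $(g+1)^t\le n^{3/2-2\xi}$. An element of $W_t$ is a combination of $2^tr\le n^{3\xi/2}r$ elements of $U$, with positive coefficients summing to $(g+1)^tr$. For large $n$, (A.7) gives $W_0\subseteq\cdots\subseteq W_t\subseteq\Sigma$.

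These sets are finite, and (A.4) gives
$$|W_{l+1}|-C_g/g\ge(g+1)(|W_l|-C_g/g).$$
Iterating and using (A.5), we obtain
$$
|W_0|\le C_g+\frac{32(g+1)n^{2\xi-3/2}}{\kappa}
\le V:=n^{3\xi}\max\{1,n^{-3/2}/\kappa\}.
$$

**Part (b): few subspaces.** Choose a maximal subset of $U$ with distinct subset sums. It has fewer than $r$ elements, since $2^r>V\ge|W_0|$ for large $n$. Pad it with zeros to form a vector $\mathbf u\in U^r$. By maximality, every element of $U$ equals $\langle c,\mathbf u\rangle$ for some $c\in\{-1,0,1\}^r$. All such combinations belong to $W_0$.

Let $E\subseteq\mathbb R^r$ be the span of the vectors in $\{-2,\ldots,2\}^r$ orthogonal to $\mathbf u$. There are at most $5^{r^2}$ possibilities for $E$. Two vectors in $\{-1,0,1\}^r$ with the same inner product against $\mathbf u$ are congruent modulo $E$. Thus $\{-1,0,1\}^r$ meets at most $V$ cosets of $E$.

Record $E$ and the exceptional indices. For each other index $i$, record the coset of a vector $c^i\in\{-1,0,1\}^r$ with $v_i-v_j=\langle c^i,\mathbf u\rangle$. The number of possible records is at most
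$$5^{r^2}(V+1)^n\le n^{4\xi n}\max\{1,n^{-3/2}/\kappa\}^n.$$
A record determines the subspace of vectors whose nonexceptional entries are $z_0+\langle c^i,\mathbf z\rangle$, for some $z_0\in\mathbb R$ and $\mathbf z\in E^\perp$. This subspace contains $v$. Its dimension is at most $n/\Lambda+r+1\le2n/\Lambda$. ∎

### A.5 Random banks

*Proof of Proposition 1.* We begin with one fixed subspace $F$. If $\dim F\le f\le L$, with $f$ an integer, and $0<\kappa<1$, then
$$
\mathbb P\{\exists v\in F\cap\ker A:\ p(v)\le\kappa\}\le2^L\kappa^{L-f}. \tag{A.8}
$$
To prove this, put $F_0=F$ and $F_\ell=F_{\ell-1}\cap(a^\ell)^\perp$. Let $\mathcal E_\ell$ be the event that $F_{\ell-1}$ contains a vector with $p(v)\le\kappa$ and that $F_\ell=F_{\ell-1}$. Given the earlier rows, this event has probability at most $\kappa$. The dimension drops at most $f$ times, so the event in (A.8) forces at least $L-f$ of the $\mathcal E_\ell$. A union bound over their indices proves (A.8).

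Now take $f=\lfloor L/3\rfloor$. The vectors in $\mathcal H$ with $s(v)\le f$ lie in $\binom nf$ subspaces of dimension $f$. By Lemma 1(a), the nonzero ones have $p(v)\le2/n$. The probability that any of these lies in $\ker A$ is at most
$$n^f2^L(2/n)^{L-f}\le(4n^{-1/3})^L=o(1).$$
Outside this event, Lemma 1(a) shows that every nonzero $v\in\mathcal H\cap\ker A$ satisfies
$$p(v)\le\kappa_0:=\frac{C\sqrt3\log n}{n\sqrt L}.$$

If $L\le\varepsilon n/4$, then $(n\sqrt L)^{L/(n-L)}\le n^{\varepsilon/2}$. Hence $\kappa_0\le\kappa_*$ for large $n$, and we are done.

Suppose $L>\varepsilon n/4$. Then $\kappa_0=n^{-3/2+o(1)}$ and $\kappa_*\ge n^{-3/(2\delta)}$. Consider the $O(\log n)$ values $\kappa=2^l\kappa_*\le\kappa_0$, with $l\ge0$. Apply Lemma 1(b) with $\xi=\varepsilon\delta/5$, and apply (A.8) with $2\kappa$ to each covering subspace. These subspaces have dimension $o(n)$. The probability of a kernel vector with $\kappa\le p(v)\le2\kappa$ is therefore at most
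$$
n^{(4\xi-3/2+o(1))n}\kappa^{-(n-L)}\le n^{(4\xi-\varepsilon\delta+o(1))n}.
$$
Here we used $\kappa_*^{-(n-L)}=n^{-\varepsilon(n-L)}(n\sqrt L)^n\le n^{(3/2-\varepsilon\delta)n}$. The sum over $\kappa$ tends to zero. ∎

*Proof of Theorem 1(b).* By discarding rows, assume $L=\lceil(\lambda_\alpha+\varepsilon)n\rceil$, which is at most $0.9n$ for large $n$. For distinct $x,y$ as in the theorem, $v=x-y$ is a nonzero integer vector in $\mathcal H$. We have $\operatorname{Var}(a_i)=(n^2-1)/12$ and $\operatorname{Cov}(a_i,a_j)=-(n+1)/12$ for $i\ne j$. Hence
$$\operatorname{Var}\langle a,v\rangle=\frac{n(n+1)}{12}\|v\|_2^2\le b^2n^3.$$
By Chebyshev's inequality, at most $5bn^{3/2}$ integers carry probability at least $3/4$. Thus
$$p(v)\ge\frac3{20bn^{3/2}}=n^{-\alpha-3/2-o(1)}.$$

On the other hand, $(n\sqrt L)^{-n/(n-L)}=n^{-\beta+o(1)}$, where
$$\beta=\frac3{2(1-\lambda_\alpha-\varepsilon)}>\alpha+\frac32.$$
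Proposition 1, with its error parameter smaller than $\beta-\alpha-3/2$, excludes all these vectors from $\ker A$ simultaneously. In particular, $R_A$ is then injective on $G_b$, so $\tau_b(A)=1$. ∎

### A.6 Group capacity

*Proof of Theorem 4.* Write $\Psi=\Psi(n,L)$, and note that $\Psi\ge(L/2)\log n$.

**Separation by a uniform bank.** Apply Proposition 1 with $\varepsilon/2$ in place of $\varepsilon$. Then
$$\kappa_*^L=n^{\varepsilon L/2}e^{-2\Psi}\le e^{-(2-\varepsilon)\Psi}.$$
With probability $1-o(1)$, no nonzero mean difference with $p(v)>\kappa_*$ lies in $\ker A$. Each remaining difference lies there with probability at most $\kappa_*^L$. If $\log K\le(1-\varepsilon)\Psi$, the total failure probability is at most
$$o(1)+K^2\kappa_*^L\le o(1)+e^{-\varepsilon\Psi}=o(1).$$
This proves the second assertion and the lower bound on $K^*$.

**Groups that defeat every bank.** We combine the pigeonhole argument of Siegel's lemma with a small difference basis. Put
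$$
r=\min\{n-1,L\lceil\sqrt{\log n}\,\rceil\},\qquad
h=\left\lceil(15n\sqrt r)^{L/\{2(r-L)\}}\right\rceil,\qquad H=h^2.
$$
For large $n$ we have $r>L$. Uniformly in $L$,
$$
\frac r{r-L}\sim\frac n{n-L},\qquad
\log(15n\sqrt r)\sim\log(n\sqrt L),\qquad r=o(\Psi). \tag{A.9}
$$

Given a bank, let $B$ be the $L\times r$ integer matrix with entries $2a_i^\ell-n-1$. For $z$ uniform on $\{0,\ldots,H-1\}^r$,
$$\mathbb E\|Bz-\mathbb EBz\|_2^2\le Lrn^2H^2/12.$$
At least half of these vectors are therefore mapped into a ball of radius $nH\sqrt{rL}$. By Lemma 2 and the choice of $H$, that ball contains at most $(7nH\sqrt r)^L<H^r/2$ integer points. Hence $Bw=0$ for some nonzero $w\in\mathbb Z^r$ with $\|w\|_\infty<h^2$.

Consider the set
$$\mathcal Z=\{0,\ldots,h-1\}^r\ \cup\ h\{-h+1,\ldots,h\}^r,$$
which does not depend on the bank. With coordinatewise rounding, it contains both $h\lceil w/h\rceil$ and $h\lceil w/h\rceil-w$. Thus every bank has $Bz=Bz'$ for two distinct $z,z'\in\mathcal Z$.

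Extend each $z\in\mathcal Z$ by zeros to $\mathbb R^n$, and let $\bar z$ be the average of its $n$ entries. Put
$$\mu_z=\tfrac{n+1}2\mathbf 1+\eta(z-\bar z\mathbf 1).$$
These vectors are distinct for $\eta>0$, because $r<n$. The convex hull of $\mathfrak S_n$ contains a neighborhood of $\frac{n+1}2\mathbf 1$ in $\frac{n+1}2\mathbf 1+\mathcal H$. For small $\eta>0$, each $\mu_z$ is therefore the mean of a ranking law. Moreover,
$$A(\mu_z-\mu_{z'})=\tfrac\eta2B(z-z').$$
Every bank merges the mean signatures of two of these laws. By (A.9),
$$
\log K^*\le\log|\mathcal Z|\le\log\{2(2h)^r\}
\le\frac{rL}{2(r-L)}\log(15n\sqrt r)+O(r)=(1+o(1))\Psi.
$$
This completes the proof. ∎

## References

Balog, A. and Shakan, G. (2014). On the sum of dilations of a set. *Acta Arithmetica* 164. arXiv:1311.0422.

Bshouty, N. H. (2009). Optimal algorithms for the coin weighing problem with a spring scale. *Proceedings of the 22nd Conference on Learning Theory*.

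Chen, F., Cai, Y., Ma, T. F. and Yang, Y. (2026). Noise calibration and exact recovery for multiview ordinal rearrangement data. arXiv:2610.38986.

Do, V. H., Nguyen, H. H., Phan, K. H., Tran, T. and Vu, V. H. (2025). The anti-concentration phenomenon with respect to random permutations. arXiv:2512.21779.

Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 8, 229–243.

Fernandez, M., Woodruff, D. P. and Yasuda, T. (2019). The query complexity of Mastermind with $\ell_p$ distances. arXiv:1909.10668.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica* 8, 197–211.

Hunter, Z., Pohoata, C. and Zhu, D. G. (2026). A Halász-type theorem for permutation anticoncentration. arXiv:2601.06019.

Jiang, Z. and Polyanskii, N. (2019). On the metric dimension of Cartesian powers of a graph. *Journal of Combinatorial Theory, Series A* 165, 1–14.

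Kahn, J., Komlós, J. and Szemerédi, E. (1995). On the probability that a random $\pm1$-matrix is singular. *Journal of the American Mathematical Society* 8, 223–240.

Larcher, M., Martinsson, A. and Steger, A. (2021). Solving static permutation Mastermind using $O(n\log n)$ queries. arXiv:2103.02527.

Lindström, B. (1971). On Möbius functions and a problem in combinatorial number theory. *Canadian Mathematical Bulletin* 14, 513–516.

Pawlowski, B. (2024). The fraction of an $S_n$-orbit on a hyperplane. *Linear Algebra and its Applications* 702, 98–111.

Roos, B. (2022). On the accuracy in a combinatorial central limit theorem: the characteristic function method. *Theory of Probability and its Applications* 67.

Söze, K. (2017). Real zeroes of random polynomials, II. Descartes' rule of signs and anti-concentration on the symmetric group. *Israel Journal of Mathematics* 220, 837–872.

Tao, T. and Vu, V. H. (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics* 169, 595–632.
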